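# Data-driven output-feedback design without a noise bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider controller design for discrete-time linear systems of known order from a single input-output trajectory, when neither a bound nor a distribution is available for the process and measurement noise. We assume only that the input contains a random probing signal of which the noise is independent. First, we construct a set of systems which contains the true one with prescribed probability, for every noise sequence. This set leads to a linear matrix inequality whose solutions are controllers with certified stability and $\mathcal H_\infty$-performance. For every minimal plant, stable or not, and bounded inputs, the design tolerates noise whose $\ell_2$-norm grows linearly with the data length $N$, at a plant-dependent slope. For unstable plants this order is optimal, whereas worst-case designs stop at $\sqrt N$. Finally, for open-loop experiments on minimal plants without poles on the unit circle, we determine asymptotically the best loop-shaping margin that can be certified with vanishing error probability for noise of a given positive definite spectrum. A nonconvex design based on our set attains it without knowing the spectrum. For suitable Gaussian noise with that spectrum, no method does better, even if it knows the noise distribution.

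## I. Introduction

Direct data-driven control aims at non-conservative closed-loop guarantees from one finite noisy trajectory. Building on [2], [3], Berberich, Koch, Scherer and Allgöwer [1] obtained guarantees by confining the noise to a known quadratic matrix inequality (QMI). Later work made the design lossless for a common Lyapunov function [4], admitted other noise sets [5], [6], [9], and treated measurement errors and output-feedback [7], [8].

These results share two limitations. The user must supply a noise set, and the guarantee is void if that set is wrong. Moreover, worst-case noise can imitate the input. With bounded inputs, an unstable plant can therefore be handled only if the $\ell_2$-bound on the noise is $O(\sqrt N)$; see [10] for exact scalar limits. The numerical study in [1] uses a random input and lets the noise bound grow *linearly* in $N$. We show that this is the correct scale once the randomness of the input is exploited, and that the bound then need not be known.

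The underlying statistical principle is to reject a model whose residuals correlate with an instrument. It goes back to Anderson and Rubin [11]. Campi and Weyer [12] and Granichin [13] used random inputs to obtain confidence regions for scalar systems under arbitrary noise, and [14] used them for control. For independent symmetric noise, multivariable regions [15] and asymptotic shape results [16] are available. Instruments were combined with closed-loop parametrizations under a stochastic noise model in [19]. Prefiltering gives finite-sample estimation rates for partially observed systems under bounded oblivious noise [17] and heavy-tailed noise [18]. These rates require a spectral radius of at most one, and they involve the unknown system and the noise level.

The goal of this paper is to determine what can be certified when nothing is known about the noise. For plants of known order, and noise independent of the probing signal, we prove the following.

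1. One linear matrix inequality (LMI), of size independent of $N$, yields output-feedback controllers with stability and performance certificates. For every plant and every noise sequence, the probability of a false certificate is at most $\delta$ (Theorem 5).
2. For every minimal plant and bounded inputs, the LMI tolerates noise of norm $cN/\sqrt{\ln(1/\delta)}$, where $c$ depends on the plant and the specification (Theorem 6). Minimality is necessary, and for unstable plants no bounded experiment improves the order (Proposition 7).
3. In the asymptotic open-loop setting of Assumption 8, the best certifiable margin is that of robust control over an explicit weighted $\mathcal L_2$-ball of plants, whose radius we determine with its exact constant (Theorem 11). A nonconvex design attains it without any noise information. The matching converse applies to all procedures, direct or indirect. The result also covers noise so strong that the ball does not shrink.

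Section II states the problem. Section III contains the parametrization, the design and the optimality results. Section IV discusses two examples, and Section V concludes the paper.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector, of a finite signal, or of the coefficients of a polynomial, and for the Frobenius norm of a matrix. The forward shift is $\sigma$, the spectral radius is $\varrho(\cdot)$, and $\int$ denotes the average over the unit circle. The matrix impulse is $\iota_0=I$, $\iota_j=0$ for $j\ne0$. Blocks determined by symmetry are marked by $*$.

Let $\mathcal P$ be the set of real triples $P=(A,B,C)$ with $n$ states, $m$ inputs and $p$ outputs, and let
$$
T_P(z)=C(zI-A)^{-1}B,\qquad a_P(z)=\det(zI-A),\qquad b_P=a_PT_P .
$$
Noise-free trajectories of $P$ satisfy $a_P(\sigma)y=b_P(\sigma)u$. The data $\{u_k,y_k\}_{k=-L}^{N+L-1}$ are generated by an unknown $P_{tr}\in\mathcal P$ via
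$$
x_{k+1}=A_{tr}x_k+B_{tr}u_k+w_k,\qquad y_k=C_{tr}x_k+v_k. \tag{1}
$$
The integer $L$ is a design parameter. For $|j|\le L$ we set $U_j=[u_j\ \cdots\ u_{j+N-1}]$, and likewise for other signals.

**Assumption 1.** The input is $u_k=f_k+d_k$. The entries of the known probing signal $d$ are independent and equal $\pm1$ with equal probability, and $d$ is independent of $(x_{-L},w,v)$. The term $f_k$ is an arbitrary function of $(x_{-L},w,v)$ and of $d_i$, $i<k$.

Thus $f=0$ is an open-loop experiment, and $f$ may also be an unknown nonlinear feedback. The noise may be biased, colored, nonstationary and arbitrarily large, but it may not react to $d$.

**Definition 2.** A design procedure either declines or returns a controller together with a claim about the closed loop. It is *valid* for a given noise and initial state if, for every plant in $\mathcal P$, the probability that it returns a false claim is at most $\delta\in(0,1)$.

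We use the following special case of a known tail bound.

**Theorem 3** ([20]). If $\xi$ is a vector of independent random signs and $\Pi$ is a fixed orthogonal projector of rank at most $r$, then $\|\Pi\xi\|\le\sqrt r+\sqrt{2\ln(1/\delta)}$ with probability at least $1-\delta$.

Throughout the paper,
$$
D=[d_0\ \cdots\ d_{N-1}],\qquad \tau=\sqrt{mp(2L+1)}+\sqrt{2\ln(1/\delta)} .
$$

## III. Data-driven output-feedback

### A. Parametrization of the uncertain plant

As in [1], [3], we multiply the data from the right by a matrix $G$. We ask that some $G$ close to $D^\top/N$ removes the noise exactly. Let $\Sigma$ be the set of all $(A,B,C)\in\mathcal P$ for which there exist $G\in\mathbb R^{N\times m}$ and $\bar X_j\in\mathbb R^{n\times m}$ with
$$
\|NG-D^\top\|\le\tau, \tag{2}
$$
$$
\bar X_{j+1}=A\bar X_j+BU_jG,\qquad Y_jG=C\bar X_j,\qquad |j|\le L. \tag{3}
$$

**Theorem 4.** Under Assumption 1, $P_{tr}\in\Sigma$ with probability at least $1-\delta$.

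*Proof.* Condition on $(x_{-L},w,v)$. Let $H$ stack all $U_j,Y_j$, so that its columns are the data windows of length $2L+1$. The noise-free windows of $P_{tr}$ form a subspace of dimension at least $m(2L+1)$. This subspace is therefore the kernel of a matrix $R$ with at most $p(2L+1)$ rows.

Each column of $H$ is a noise-free window plus the response to the noise in that window, from zero state and with zero input. Hence $RH$ depends only on $(w,v)$. Let $\Pi$ be the orthogonal projector onto its row space, and put $G=(I-\Pi)D^\top/N$. Then $RHG=0$, which is (3). Moreover, $\|NG-D^\top\|=\|\Pi D^\top\|$, so Theorem 3 applied to $I_m\otimes\Pi$ gives (2). ∎

The proof uses only the dimension of the subspace spanned by the noise. This is why its magnitude need not be known.

### B. Robust output-feedback for stability and performance

Fix $h\ge1$ and $\Gamma\in\mathbb R^{n\times ph}$. Similarly to [21], define the measured vector
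$$
\chi_k=\mathrm{col}\big(\Gamma\,\mathrm{col}(y_{k-h+1},\dots,y_k),\,u_{k-h+1},\dots,u_{k-1}\big)\in\mathbb R^\nu ,
$$
where $\nu=n+m(h-1)$. Let $\mathcal O_P=\mathrm{col}(C,CA,\dots,CA^{h-1})$. If $\Gamma\mathcal O_P$ is invertible then, along noise-free trajectories, $\chi_k$ is an invertible linear function of $(x_{k-h+1},u_{k-h+1},\dots,u_{k-1})$. Hence $\chi_{k+1}=\hat A\chi_k+\hat Bu_k$, where $(\hat A,\hat B)$ realizes $(A,B)$ with an input delay of $h-1$ steps. It is controllable if $(A,B)$ is.

For an observable plant and $h=n$, almost every $\Gamma$ makes $\Gamma\mathcal O_P$ invertible, so $\Gamma$ can be drawn at random. For noisy state measurements one takes $h=1$ and $\Gamma=I$.

We design $u_k=F\chi_k$. As in [1], the user chooses a performance channel
$$
\chi_{k+1}=(\hat A+\hat BF)\chi_k+B_pw^p_k,\qquad z^p_k=(C_p+D_pF)\chi_k. \tag{4}
$$

Let $L\ge\nu+n+h$, $\mathcal J=\{-\nu-n,\dots,\nu\}$ and $\phi_k=\mathrm{col}(\chi_{k+1},\chi_k,u_k)$. For a real scalar polynomial $q$ of degree at most $n$, put
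$$
\Phi_j=\big[(q(\sigma)\phi)_j\ \cdots\ (q(\sigma)\phi)_{j+N-1}\big],\qquad j\in\mathcal J .
$$
We choose $q$ to minimize $\sum_j\|\Phi_j\|^2$ subject to $\|q\|=1$, which is an eigenvector computation. This prefilter is in the spirit of [17], [18], and it removes exponential growth from the data. Finally, define
$$
\Psi=\frac1{N^2}\sum_{j\in\mathcal J}\Phi_j\big(D^\top D-\tau^2I\big)\Phi_j^\top .
$$

**Theorem 5.** Suppose that $\mathcal Y=\mathcal Y^\top$, $M$ and $\lambda\ge0$ satisfy
$$
\begin{bmatrix}
\lambda\Psi+\mathrm{diag}(\mathcal Y-B_pB_p^\top,0,0)&0&\mathrm{col}(0,-\mathcal Y,-M)\\
*&\gamma^2I&C_p\mathcal Y+D_pM\\
*&*&\mathcal Y
\end{bmatrix}\succ0, \tag{5}
$$
and let $F=M\mathcal Y^{-1}$. Then, for every $P\in\Sigma$, the matrix $\Gamma\mathcal O_P$ is invertible, $u_k=F\chi_k$ internally stabilizes $P$, and (4) has $\mathcal H_\infty$-norm less than $\gamma$. In particular, under Assumption 1 this design is valid for every noise and initial state.

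*Proof.* By a Schur complement, (5) is equivalent to $\mathcal Y\succ0$ together with
$$
\lambda\,\xi\Psi\xi^\top+Q(\xi,\omega)>0 \tag{6}
$$
for all nonzero rows $(\xi,\omega)$. Here $\xi=(\xi_1,\xi_2)$ has blocks of sizes $\nu$ and $\nu+m$, and
$$
Q=\xi_1(\mathcal Y-B_pB_p^\top)\xi_1^\top+\gamma^2\|\omega\|^2-\big\|\big(\omega(C_p+D_pF)-\xi_2\,\mathrm{col}(I,F)\big)\mathcal Y^{1/2}\big\|^2 .
$$

Let $P\in\Sigma$ with associated $G$, and let $\xi\phi_k=0$ hold along all noise-free trajectories of $P$. By (3), $\xi\Phi_jG=0$. By (2), it follows that $\|\xi\Phi_jD^\top\|\le\tau\|\xi\Phi_j\|$. Therefore
$$
\xi\Psi\xi^\top\le0. \tag{7}
$$

If $\Gamma\mathcal O_P$ were singular, the entries of $\chi_k$ would satisfy a nontrivial linear relation. Then (7) would hold for some $\xi=(0,\xi_2)\ne0$. Since $Q(\xi,0)\le0$, this contradicts (6).

We may thus take $\xi=\xi_1[I\ \ {-\hat A}\ \ {-\hat B}]$. By (6) and (7), $Q>0$ for all $(\xi_1,\omega)\neq0$. This is the strict bounded real inequality for the transpose of (4), which gives stability of $\hat A+\hat BF$ and the norm bound. After $h$ steps, the controller memory holds the true past signals. Hence $\chi_k\to0$, and then $x_k\to0$, from every initial condition. The last claim follows from Theorem 4. ∎

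The step from a QMI to an LMI is that of [4]. The difference is that the QMI (7) is computed from the data alone.

### C. The tolerable noise level

Let $\gamma_{tr}$ be the infimal $\mathcal H_\infty$-norm of (4) over all stabilizing $F$ when $P_{tr}$ is known.

**Theorem 6.** Let Assumption 1 hold with the entries of $f$ bounded by $\bar f$. Let $(A_{tr},B_{tr})$ be controllable, let $\Gamma\mathcal O_{P_{tr}}$ be invertible, and let $\gamma>\gamma_{tr}$. There is $c>0$, depending only on $P_{tr},h,\Gamma,B_p,C_p,D_p,\gamma,\bar f$, with the following property. For every initial state and every noise sequence with
$$
\varepsilon:=\frac{\tau\big(\sqrt N+\|(w,v)\|\big)}{N}\le c,
$$
the LMI (5) is feasible with probability at least $1-2\delta$.

*Proof.* All constants below depend only on the listed quantities, and we assume $\varepsilon\le1$.

**The compressed input.** For $-L\le j\le0$, each entry of $U_jD^\top/N-\iota_j$ is an average of $N$ martingale differences bounded by $1+\bar f$. By Azuma's inequality, its modulus exceeds $2(1+\bar f)\tau/\sqrt N$ with probability at most $2e^{-2\tau^2}$. Since $2m^2(L+1)e^{-2\tau^2}\le\delta$, with probability at least $1-2\delta$ none of these events occurs and $P_{tr}\in\Sigma$.

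We work on this event. Let $G$ be associated with $P_{tr}$, and put $\bar u_j=U_jG$. By (2) and $\|U_j\|=O(\sqrt N)$,
$$
\bar u_j=\iota_j+O(\varepsilon)\quad(j\le0),\qquad \bar u_j=O(1)\quad(j>0). \tag{8}
$$

**The prefilter.** For every initial state,
$$
a_{tr}(\sigma)y=b_{tr}(\sigma)u+C_{tr}\,\mathrm{adj}(\sigma I-A_{tr})w+a_{tr}(\sigma)v .
$$
Comparing the minimizer $q$ with $a_{tr}/\|a_{tr}\|$ gives $\sum_j\|\Phi_j\|^2=O(N+\|(w,v)\|^2)$. Further, (2) implies
$$
\|\xi\Phi_jD^\top\|^2\ge\tfrac12N^2\|\xi\Phi_jG\|^2-\tau^2\|\xi\Phi_j\|^2
$$
for every row $\xi$. Thus
$$
\Psi\succeq\tfrac12\sum_j\Phi_jGG^\top\Phi_j^\top-c_2\varepsilon^2I. \tag{9}
$$

**Excitation.** This step is a quantitative form of the fundamental lemma, compare [2], [22]. Put $\Lambda=\mathrm{col}([\hat A\ \hat B],I)$. By (3), $\Phi_jG=\Lambda\zeta_j$, where $\zeta$ is a matrix-valued state-input trajectory of $(\hat A,\hat B)$ with input $q(\sigma)\bar u$. Let $\hat a=\det(zI-\hat A)$. For a unit row $\theta=(\theta_1,\theta_2)$, define
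$$
g_\theta=\theta_1\,\mathrm{adj}(zI-\hat A)\hat B+\theta_2\,\hat a .
$$
By controllability, $g_\theta\ne0$. Compactness then shows that $\|g_\theta q\|$ is bounded below, uniformly over unit $\theta$ and unit $q$.

Whatever the initial state of $\zeta$,
$$
\big(\hat a(\sigma)\theta\zeta\big)_{-l}=\sum_{i=0}^{\nu+n}(g_\theta q)_i\,\bar u_{i-l},\qquad l=0,\dots,\nu+n .
$$
By (8), the block matrix $[\bar u_{i-l}]$ is within $O(\varepsilon)$ of a bounded block triangular matrix with identity diagonal. For small $\varepsilon$, its smallest singular value is therefore bounded below. The left-hand sides involve only $\zeta_j$ with $j\in\mathcal J$. Hence $\sum_j\zeta_j\zeta_j^\top\succeq2c_1I$ for some $c_1>0$, and (9) becomes
$$
\Psi\succeq c_1\Lambda\Lambda^\top-c_2\varepsilon^2I .
$$

**Feasibility.** Since $\gamma>\gamma_{tr}$, the bounded real lemma provides $F$ and $\mathcal Y\succ0$ for which $Q$ is positive definite on the subspace $\xi\Lambda=0$. By Finsler's lemma, there is $\mu>0$ with $Q+\mu\|\xi\Lambda\|^2\ge\mu^{-1}\|(\xi,\omega)\|^2$. With $\lambda=\mu/c_1$, inequality (6) holds whenever $\lambda c_2\varepsilon^2<\mu^{-1}$. ∎

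For noise of bounded power and fixed $L,\delta$, we have $\varepsilon=O(N^{-1/2})$. Every level above $\gamma_{tr}$ is then certified from sufficiently long data, at any signal-to-noise ratio. The constant $c$ can be very small for ill-conditioned plants. It does not enter the design or its validity.

Now suppose $\varrho(A_{tr})\ge1$. Noise-free data are also explained by the unstabilizable plant $(A_{tr},0,C_{tr})$ with $w=B_{tr}u$. A worst-case design therefore fails on such data once its noise bound exceeds $\|B_{tr}u\|=O(\sqrt N)$. The next result gives the corresponding limits for randomized designs.

**Proposition 7.** Consider procedures which choose the inputs causally, possibly adaptively and at random, and which claim stability.

i) If $P_{tr}$ is not minimal, a procedure that is valid for all noise returns a controller with probability at most $\delta$.

ii) Let $\varrho(A_{tr})\ge1$, and let the experiment have $N$ steps with input entries in $[-1,1]$. Let $v=0$ and $w_k=\alpha B_{tr}e_k$, where $e$ is standard white Gaussian noise and $\alpha^2=2mN/\ln(1/\delta)$. A procedure that is valid for this one noise distribution returns a controller with probability at most $\delta^{1/4}$.

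*Proof.* i) Pad a minimal realization of $T_{tr}$ with hidden unstable modes, and absorb the response to the initial state and the noise into $v$. This plant produces the same data and cannot be stabilized.

ii) Under $P_{tr}$ and under $P_0=(A_{tr},0,C_{tr})$, the state is driven by $B_{tr}\xi_k$, with $\xi_k=u_k+\alpha e_k$ and $\xi_k=\alpha e_k$, respectively. The likelihood ratio is
$$
\ell=\exp\sum_k\big(u_k^\top\xi_k-\tfrac12\|u_k\|^2\big)/\alpha^2 .
$$
Under $P_0$, $\ell^2$ is a mean-one martingale times $\exp(\|u\|^2/\alpha^2)\le\delta^{-1/2}$. Every controller returned for $P_0$ comes with a false claim. By the Cauchy–Schwarz inequality, the probability of returning one under $P_{tr}$ is at most $(\delta\cdot\delta^{-1/2})^{1/2}$. ∎

The root mean square of $\|w\|$ in ii) is $\|B_{tr}\|\,N\sqrt{2m/\ln(1/\delta)}$. For fixed $L$, Theorem 6 therefore has the optimal order in both $N$ and $\delta$.

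### D. The best certifiable margin

We now determine the exact constant. Performance is measured by the margin of $\mathcal H_\infty$-loop-shaping [23]. For a finite-dimensional linear time-invariant controller $K$ of any order, let
$$
\beta(P,K)=\left\|\begin{bmatrix}I\\K\end{bmatrix}(I-T_PK)^{-1}\begin{bmatrix}I&T_P\end{bmatrix}\right\|_\infty^{-1}
$$
if $K$ internally stabilizes $P$, and $\beta(P,K)=0$ otherwise. For $\mathcal S\subseteq\mathcal P$, put
$$
\beta^\star(\mathcal S)=\sup_K\inf_{P\in\mathcal S}\beta(P,K),\qquad \beta^\star(\emptyset)=1 .
$$
A procedure now returns a pair $(\hat K,\hat\beta)$ and claims $\beta(P_{tr},\hat K)\ge\hat\beta$. By Theorem 4, robust design over $\Sigma$ is valid for every noise, and it certifies margins arbitrarily close to $\beta^\star(\Sigma)$.

We need two standard facts.

**(M1)** If $\varrho(A)>1$, then $\beta(P,K)\le1/\varrho(A)$. Indeed, for stabilizing $K$, the sensitivity $(I-T_PK)^{-1}$ equals $I$ at infinity and is singular at every unstable eigenvalue of $A$. The Schwarz lemma shows that its norm is at least $\varrho(A)$.

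**(M2)** Near each minimal plant, $\beta(\cdot,K)$ is Lipschitz with a constant independent of $K$. Indeed, for minimal plants, $|\beta(P,K)-\beta(P',K)|$ is at most the gap between $T_P$ and $T_{P'}$ [24]. The gap is locally Lipschitz, since coprime factors formed with fixed stabilizing gains depend smoothly on $P$.

We consider a sequence of experiments with $N\to\infty$, in which $L$, $\delta$ and the noise depend on $N$.

**Assumption 8.** Assumption 1 holds with $f=0$. The plant $P_{tr}$ is minimal and has no pole on the unit circle. Further,
$$
L\to\infty,\qquad \frac{L}{\ln(1/\delta)}\to0,\qquad \frac{\ln(1/\delta)}{N}\to0 .
$$
The $p\times p$ function $S$ is continuous and positive definite on the unit circle, with $S(\bar z)=\overline{S(z)}$. The noise amplitudes $\alpha_N>0$ satisfy
$$
\varepsilon_N:=\alpha_N\tau/\sqrt N\to\varepsilon_\infty\in[0,\infty).
$$

One may take, for instance, $\delta=1/N$ and $L=\lceil\sqrt{\ln N}\rceil$. Assumption 8 implies $\tau^2\sim2\ln(1/\delta)$. A constant signal-to-noise ratio gives $\varepsilon_\infty=0$, while $\varepsilon_\infty>0$ is the critical scale of Section III-C.

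**Definition 9.** The noise *has spectrum* $\alpha_N^2S$ if the output it produces in (1), from zero state and with zero input, can be written as $\alpha_Ne+s$ with $(e,s)$ independent of $d$, where

- $E_iE_j^\top/N\to\int z^{i-j}S$ in probability for all fixed $i,j$;
- $a_s(\sigma)s=0$ for a nonzero real scalar polynomial $a_s$, which may depend on $N$ but has bounded degree.

The sequence $e$ may be deterministic. The term $s$ allows offsets, drifts, sinusoids and exponentials of any size, including the growth which process noise causes in an unstable plant. Define
$$
\|\Delta\|_S^2=\int\mathrm{tr}\big(\Delta^*S^{-1}\Delta\big),\qquad
\mathcal E(r)=\{P\in\mathcal P:\|T_P-T_{tr}\|_S\le r\}.
$$
For small $r$, this set approximates the Cramér–Rao ellipsoid of an estimator that knows $S$ [26]. Let $r_0$ be the infimum of those $r$ for which $\varrho(A)$ is unbounded on $\mathcal E(r)$. By (M1), $\beta^\star(\mathcal E(r))=0$ for $r>r_0$.

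For a sequence of plants $P_i$, we write $(a_i,b_i)=(a_{P_i},b_{P_i})/\|a_{P_i}\|$. Convergence of plants is understood up to similarity.

**Lemma 10.** Let $P_{tr}$ and $S$ be as in Assumption 8.

i) If $(a_i,b_i)\to(a,b)$ and $\|b/a-T_{tr}\|_S<r_0$, then $P_i$ converges to a minimal plant with transfer matrix $b/a$.

ii) For $r<r_0$, every sequence in $\mathcal E(r)$ has a subsequence converging to a minimal plant in $\mathcal E(r)$.

iii) There is $\kappa$ such that, for all small $r$, every plant in $\mathcal E(r)$ is similar to one within Euclidean distance $\kappa r$ of $P_{tr}$. In particular, $r_0>0$.

*Proof.* i) Choose a real $z_0$ with $a(z_0)\ne0$, and put $R_i=(A_i-z_0I)^{-1}$ for large $i$. The Taylor coefficients of $T_{P_i}$ at $z_0$ are $-C_iR_i^{\,j+1}B_i$, $j\ge0$, and they converge to those of $b/a$. The block Hankel matrix of the limits thus has rank at most $n$. Hence
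$$
b/a=C\big(I-(z-z_0)R\big)^{-1}\tilde B,\qquad R\in\mathbb R^{n\times n},
$$
where a minimal realization is padded with zeros if the rank is smaller than $n$.

Suppose that $R$ is singular. Write $R=\mathrm{diag}(R',R'')$ with $R'$ invertible and $R''$ nilpotent, and replace $R''$ by $R''+tI$. This yields plants in $\mathcal P$ with the eigenvalue $z_0+1/t$. As $t\to0$, their transfer matrices tend to $b/a$ uniformly on the unit circle. This contradicts $\|b/a-T_{tr}\|_S<r_0$.

So $R$ is invertible and the rank is $n$. The Ho–Kalman realization [25], based on a fixed invertible $n\times n$ submatrix of the Hankel matrix, is a smooth function of finitely many Taylor coefficients. Hence $P_i\to(z_0I+R^{-1},-R^{-1}\tilde B,C)$, which is minimal.

ii) By Parseval's identity, $b_i=a_iT_{P_i}$ is bounded, so a subsequence of $(a_i,b_i)$ converges. Fatou's lemma gives $\|b/a-T_{tr}\|_S\le r$, and i) applies.

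iii) Otherwise there are $r_i\to0$ and $P_i\in\mathcal E(r_i)$ whose similarity classes have distance at least $i\,r_i$ from $P_{tr}$. As in ii), a subsequence has a limit with $b/a=T_{tr}$. The matrix $R$ is now invertible because $P_{tr}$ is minimal. We have
$$
T_{P_i}-T_{tr}=\frac{a_{tr}b_i-a_ib_{tr}}{a_{tr}a_i},
$$
and the numerator has norm $O(r_i)$ by Parseval's identity. The Taylor coefficients at $z_0$, and hence the Ho–Kalman realizations, differ by $O(r_i)$. This is a contradiction. ∎

**Theorem 11.** Let Assumption 8 hold and let $\eta\in(0,1)$.

i) For every noise with spectrum $\alpha_N^2S$ and arbitrary initial states, with probability tending to one,
$$
\beta^\star(\Sigma)\ \ge\ \beta^\star\big(\mathcal E((1+\eta)\varepsilon_N)\big).
$$

ii) There is Gaussian measurement noise with spectrum $\alpha_N^2S$ such that every procedure which is valid for this noise and zero initial state satisfies, with probability tending to one under $P_{tr}$,
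$$
\hat\beta\ \le\ \beta^\star\big(\mathcal E((1-\eta)\varepsilon_N)\big)+\eta\,\varepsilon_N .
$$
If $P_{tr}$ is stable, and either $S$ is constant or $\varepsilon_\infty$ is sufficiently small, this noise can be taken stationary, i.e., $s=0$.

*Proof.* **Proof of i).** If $\varepsilon_\infty\ge r_0$, the right-hand side is eventually zero. Let $\varepsilon_\infty<r_0$. We show that $\Sigma\subseteq\mathcal E((1+\eta)\varepsilon_N)$ with probability tending to one.

For fixed $i,j$, the following limits hold in probability:
$$
\frac{E_iE_j^\top}{N}\to\int z^{i-j}S,\qquad \frac{U_jD^\top}{N}\to\iota_j,\qquad \frac{E_jD^\top}{\tau\sqrt N}\to0 .
$$
The last one holds because its second moment, given $e$, is $m\|E_j\|^2/(\tau^2N)$. Every subsequence has a further subsequence along which all these limits hold almost surely. It therefore suffices to fix such a sample path and to show that any sequence $P_N\in\Sigma$ has a subsequence with
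$$
\limsup\ \|T_{P_N}-T_{tr}\|_S/\varepsilon_N\le1 . \tag{10}
$$

*Step 1: The compressed signals.* Let $G_N$ be associated with $P_N$. By (2) and $\tau^2/N\to0$, we have $\bar u_j:=U_jG_N\to\iota_j$. Put $\bar y_j=Y_jG_N$ and
$$
\bar e_j:=\frac{\alpha_N}{\varepsilon_N}E_jG_N=\frac{E_jD^\top}{\tau\sqrt N}+\frac{E_j}{\sqrt N}\cdot\frac{NG_N-D^\top}{\tau}.
$$
The last factor has norm at most one. Thus each $\bar e_j$ is bounded, and for every real $m\times p$ Laurent polynomial $\Xi=\sum_j\Xi_jz^j$ the Cauchy–Schwarz inequality gives
$$
\limsup\Big|\mathrm{tr}\sum_j\Xi_j\bar e_j\Big|^2\le\int\mathrm{tr}\big(\Xi S\Xi^*\big). \tag{11}
$$

*Step 2: Eliminating the output.* Normalize $\|a_s\|=1$. Definition 9 yields
$$
(a_sa_{tr})(\sigma)\bar y=(a_sb_{tr})(\sigma)\bar u+\varepsilon_N(a_sa_{tr})(\sigma)\bar e ,
$$
and (3) yields $a_N(\sigma)\bar y=b_N(\sigma)\bar u$. With $c_N=(a_{tr}b_N-a_Nb_{tr})/\varepsilon_N$, we obtain
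$$
(a_sc_N)(\sigma)\bar u=(a_sa_{tr}a_N)(\sigma)\bar e . \tag{12}
$$
Since $L\to\infty$, this holds at any fixed index for large $N$. It no longer contains $\bar y$, which may be unbounded.

Let $l$ bound the degree of $a_sc_N$, and evaluate (12) at the indices $0,-1,\dots,-l$. The left side is the coefficient list of $a_sc_N$ times a matrix tending to the identity. The right side is bounded. Hence $a_sc_N$ is bounded. For bounded degrees, multiplication by a scalar polynomial of unit norm is uniformly bounded below, so $c_N$ and then $b_N$ are bounded as well. Pass to a subsequence along which $(a_s,a_N,b_N,c_N)\to(\bar a_s,a,b,c)$.

*Step 3: The limit.* Put $\pi=\bar a_sa_{tr}a\ne0$ and $\tilde c=\bar a_sc$. Apply $\Xi(\sigma)$ to (12), evaluate at index $0$, and take the trace. By (11),
$$
\Big|\int\mathrm{tr}(\Xi\tilde c)\Big|^2\le\int|\pi|^2\,\mathrm{tr}\big(\Xi S\Xi^*\big).
$$
By uniform approximation, this extends to all continuous $\Xi$ with $\Xi(\bar z)=\overline{\Xi(z)}$. For $t>0$, the choice $\Xi=\tilde c^*S^{-1}/(|\pi|^2+t)$ gives $I_t^2\le I_t$, where
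$$
I_t=\int\frac{\mathrm{tr}(\tilde c^*S^{-1}\tilde c)}{|\pi|^2+t}.
$$
Monotone convergence as $t\to0$ shows $\|c/(a_{tr}a)\|_S\le1$.

Since $b/a-T_{tr}=\varepsilon_\infty c/(a_{tr}a)$, Lemma 10 i) applies. Thus $a$ is a constant multiple of the characteristic polynomial of a minimal plant whose transfer matrix is square integrable on the unit circle. Hence $a$ has no zero there. It follows that
$$
(T_{P_N}-T_{tr})/\varepsilon_N=c_N/(a_{tr}a_N)\to c/(a_{tr}a)
$$
uniformly on the unit circle, which proves (10).

**Proof of ii).** *Step 1: Finitely many alternatives.* We find a fixed $J$ and, for large $N$, plants $P_1,\dots,P_J\in\mathcal E((1-\eta/2)\varepsilon_N)$ with
$$
\beta^\star(\{P_1,\dots,P_J\})\le\beta^\star\big(\mathcal E((1-\eta)\varepsilon_N)\big)+\eta\varepsilon_N . \tag{13}
$$
Nets below refer to the pseudometric $\sup_K|\beta(P,K)-\beta(P',K)|$.

- If $(1-\eta)\varepsilon_\infty\ge r_0$, fix $r$ with $r_0<r<(1-\eta/2)\varepsilon_\infty$. By (M1), one plant in $\mathcal E(r)$ with a large enough spectral radius suffices.
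- If $0<(1-\eta)\varepsilon_\infty<r_0$, fix $r<r_0$ strictly between $(1-\eta)\varepsilon_\infty$ and $(1-\eta/2)\varepsilon_\infty$. By Lemma 10 ii) and (M2), $\mathcal E(r)$ has a finite $\eta\varepsilon_\infty/2$-net.
- If $\varepsilon_\infty=0$, then Lemma 10 iii), (M2) and a covering of a Euclidean ball give an $\eta\varepsilon_N$-net of $\mathcal E((1-\eta)\varepsilon_N)$ of bounded cardinality.

In all three cases, $\Delta_i=T_{P_i}-T_{tr}$ is $O(\varepsilon_N)$ uniformly on the unit circle.

*Step 2: The noise.* Let $g^i_j$ and $\tilde g^i_j$ be the coefficients of $z^{-j}$ in the Laurent expansions of $\Delta_i$ at infinity and on the unit circle, respectively. The sequence $g^i-\tilde g^i$ is annihilated by $a_s(\sigma)$, where $a_s=a_{tr}\prod_ia_{P_i}$. Extend $u$ by zero outside the experiment. On the time interval of the experiment, $(g^i-\tilde g^i)*u$ then lies in the space $\mathcal N$ of signals annihilated by $a_s(\sigma)$.

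Take $w=0$ and $v=\alpha_Ne+s$. Here $e$ is stationary zero-mean Gaussian with spectral density $S$, and $s$ is an independent standard Gaussian element of $\mathcal N$, multiplied by a number $\kappa_N$. This noise has spectrum $\alpha_N^2S$.

Given $u$, the output is Gaussian, with a covariance $\Omega$ that is the same for all plants. Its means under $P_i$ and $P_{tr}$ differ by $g^i*u$. Put $\mu_i=\|\Omega^{-1/2}(g^i*u)\|$. For a signal $\xi$ on the experiment, with transform $\hat\xi=\sum_k\xi_kz^{-k}$, we have
$$
\langle\xi,\tilde g^i*u\rangle^2\le Q_i\int\hat\xi^*S\hat\xi\le\frac{Q_i}{\alpha_N^2}\,\xi^\top\Omega\xi,
\qquad Q_i:=\int\hat u^*\Delta_i^*S^{-1}\Delta_i\hat u .
$$
The component in $\mathcal N$ contributes at most $\|(g^i-\tilde g^i)*u\|/\kappa_N$ to $\mu_i$. As there are finitely many possible inputs, we can choose $\kappa_N$ so that $\mu_i\le\sqrt{Q_i}/\alpha_N+1$ for all of them.

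The quadratic form $Q_i$ in random signs has mean $(N+2L)\|\Delta_i\|_S^2$. Its variance is at most $2(N+2L)\int\|\Delta_i^*S^{-1}\Delta_i\|^2=O(N\varepsilon_N^4)$. Since $\sqrt N\varepsilon_N/\alpha_N=\tau\to\infty$, we obtain $\mu_i\le(1-\eta/3)\tau$ with probability tending to one.

*Step 3: Change of measure.* Under $P_{tr}$ and given $u$, the log-likelihood ratio of $P_{tr}$ against $P_i$ is Gaussian with mean $\mu_i^2/2$ and variance $\mu_i^2$. With probability tending to one, it is at most $t_N=(1-\eta/4)^2\tau^2/2$.

By validity, the event $\hat\beta>\beta(P_i,\hat K)$ has probability at most $\delta$ under $P_i$. Under $P_{tr}$, its probability is therefore at most $e^{t_N}\delta+o(1)$. This tends to zero because $\tau^2/2\sim\ln(1/\delta)$. A union bound over $i$ and (13) prove the inequality.

Finally, let $P_{tr}$ be stable. If all $T_{P_i}$ are stable, then $g^i=\tilde g^i$ and we may take $s=0$. For small $\varepsilon_\infty$, this holds by Lemma 10 iii). For constant $S$, replace any $P_i$ with unstable $T_{P_i}$ by its stable part, padded with hidden unstable modes. By orthogonality this does not increase $\|\Delta_i\|_S$. The new plant has margin zero, so (13) still holds. ∎

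The radius $\varepsilon_N\sim\alpha_N\sqrt{2\ln(1/\delta)/N}$ in Theorem 11 is thus exact. The design in i) uses neither $\alpha_N$ nor $S$, and it is valid for all noise at every finite $N$. Its competitors in ii) may know the noise distribution, need to be valid only for it, and need not form a model or a confidence set.

**Remark 12.** Theorem 11 concerns robust design over the full nonconvex set $\Sigma$, for white probing. We claim neither an efficient algorithm for that design nor that the LMI (5) attains its constant. The LMI is shown to be optimal in order only.

## IV. Examples

**The example of [1].** This plant has three measured states and two inputs. It is controllable and unstable, and $\|B_{tr}u_k\|\le1.85$ for $u_k\in[-1,1]^2$. Let the noise bound be $\bar w=\kappa N$, as in the numerical study of [1], and let the actual noise have norm at most $\bar w/2$.

For $N\ge14/\kappa^2$, the pair $(A_{tr},0)$ is consistent with the data and the bound, so every worst-case design fails. In contrast, fix $\delta$, $L$ and $\gamma>\gamma_{tr}$, and use random signs as inputs. By Theorem 6, if $\kappa$ is small enough, then (5) is feasible with probability at least $1-2\delta$ for all large $N$. The design does not use $\kappa$, and measurement noise of the same order may be added. Since open-loop data of this plant grow exponentially, a long practical experiment would use a feedback $f$, as Assumption 1 permits.

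**An explicit threshold.** Let $P_{tr}$ be stable and minimal, and let $S=I$. Let $r_1$ be the infimal $\mathcal H_2$-error in approximating $T_{tr}$ by a stable, strictly proper model of order $n-1$. Padding such a model with a hidden mode shows $r_0\le r_1$.

For $r<r_1$, every plant in $\mathcal E(r)$ is stable, since otherwise its stable part would be a reduced model with error at most $r$. Hence $r_0=r_1$. By Lemma 10 ii) and (M2), the controller $K=0$ has a positive margin uniformly on such an $\mathcal E(r)$.

Under Assumption 8, Theorem 11 now gives a sharp transition. If $\varepsilon_\infty<r_1$, a margin bounded away from zero is certified without any noise information. If $\varepsilon_\infty>r_1$, the margin certified by any valid procedure tends to zero in probability, even for white Gaussian noise of known variance. For $T_{tr}=b/(z-a)$, the transition occurs at
$$
N\sim\frac{2\alpha_N^2(1-a^2)}{b^2}\,\ln\frac1\delta .
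$$

## V. Conclusion

For linear systems of known order, a random probing signal can replace the noise bound of robust data-driven control, provided that the noise is independent of it. One LMI then gives finite-sample guarantees under arbitrary process and measurement noise. With bounded inputs, it succeeds for every minimal plant up to noise of order $N$, which is optimal for unstable plants. In the asymptotic open-loop setting of Theorem 11, the underlying set certifies the best possible loop-shaping margin for each noise spectrum. It remains open whether this margin can be attained in polynomial time, and how much an optimized probing spectrum can improve it.

## References

[1] J. Berberich, A. Koch, C. W. Scherer, and F. Allgöwer, "Robust data-driven state-feedback design," in *Proc. American Control Conference*, 2020.

[2] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, 2005.

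[3] C. De Persis and P. Tesi, "Formulas for data-driven control: Stabilization, optimality, and robustness," *IEEE Trans. Automatic Control*, vol. 65, 2020.

[4] H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, "From noisy data to feedback controllers: Non-conservative design via a matrix S-lemma," arXiv:2006.00870, 2020.

[5] J. Berberich, C. W. Scherer, and F. Allgöwer, "Combining prior knowledge and data for robust controller design," arXiv:2009.05253, 2020.

[6] T. R. V. Steentjes, M. Lazar, and P. M. J. Van den Hof, "On data-driven control: Informativity of noisy input-output data with cross-covariance bounds," *IEEE Control Systems Letters*, vol. 6, 2022.

[7] A. Bisoffi, L. Li, C. De Persis, and N. Monshizadeh, "Controller synthesis for input-state data with measurement errors," arXiv:2402.04157, 2024.

[8] L. Li, A. Bisoffi, C. De Persis, and N. Monshizadeh, "Controller synthesis from noisy-input noisy-output data," arXiv:2402.02588, 2024.

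[9] H. Huang, M. K. Camlibel, and H. J. van Waarde, "A new noise model for data-driven control: Generalized Frobenius norm bounds," arXiv:2606.28557, 2026.

[10] A. Peregudin and N. T. Dinh, "Exact noise limits for bounded scalar stabilization experiments," arXiv:2609.39895, 2026.

[11] T. W. Anderson and H. Rubin, "Estimation of the parameters of a single equation in a complete system of stochastic equations," *Annals of Mathematical Statistics*, vol. 20, 1949.

[12] M. C. Campi and E. Weyer, "Non-asymptotic confidence sets for the parameters of linear transfer functions," *IEEE Trans. Automatic Control*, vol. 55, 2010.

[13] O. N. Granichin, "The nonasymptotic confidence set for parameters of a linear control object under an arbitrary external disturbance," *Automation and Remote Control*, vol. 73, 2012.

[14] K. Amelin and O. Granichin, "Randomized control strategies under arbitrary external noise," *IEEE Trans. Automatic Control*, vol. 61, 2016.

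[15] S. Szentpéteri and B. Cs. Csáji, "Non-asymptotic state-space identification of closed-loop stochastic linear systems using instrumental variables," arXiv:2301.12537, 2023.

[16] E. Weyer, M. C. Campi, and B. Cs. Csáji, "Asymptotic properties of SPS confidence regions," *Automatica*, vol. 82, 2017.

[17] M. Simchowitz, R. Boczar, and B. Recht, "Learning linear dynamical systems with semi-parametric least squares," arXiv:1902.00768, 2019.

[18] A. Bakshi, A. Liu, A. Moitra, and M. Yau, "A new approach to learning linear dynamical systems," arXiv:2301.09519, 2023.

[19] H. Modares, "Data-driven LQR with uncertainty refinement and domain randomization, Part I: Certified uncertainty refinement," arXiv:2610.33790, 2026.

[20] D. Hsu, S. M. Kakade, and T. Zhang, "A tail inequality for quadratic forms of subgaussian random vectors," *Electronic Communications in Probability*, vol. 17, 2012.

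[21] M. Alsalti, V. G. Lopez, and M. A. Müller, "Notes on data-driven output-feedback control of linear MIMO systems," *IEEE Trans. Automatic Control*, 2025.

[22] J. Berberich, A. Iannelli, A. Padoan, J. Coulson, F. Dörfler, and F. Allgöwer, "A quantitative and constructive proof of Willems' fundamental lemma and its implications," in *Proc. American Control Conference*, 2023.

[23] D. McFarlane and K. Glover, "A loop-shaping design procedure using $\mathcal H_\infty$ synthesis," *IEEE Trans. Automatic Control*, vol. 37, 1992.

[24] G. Vinnicombe, "Frequency domain uncertainty and the graph topology," *IEEE Trans. Automatic Control*, vol. 38, 1993.

[25] B. L. Ho and R. E. Kalman, "Effective construction of linear state-variable models from input/output functions," *Regelungstechnik*, vol. 14, 1966.

[26] L. Ljung, *System Identification: Theory for the User*, 2nd ed. Prentice Hall, 1999.
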